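# Hiding a Transient with Noncentral Attacks: A Sharp Operator-Norm Threshold for the Recovery Time of the $l_1$-norm Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the contraction assumption can be relaxed when the $l_1$-norm estimator identifies a $d$-dimensional linear system under adversarial noncentral (nonzero-mean) attacks. We use the model of Kim and Lavaei, where attacks are sub-Gaussian and non-degenerate, and either have balanced signs or occur with probability below 0.5. The attack probability, the confidence level, and the ratio of attack size to excitation are held fixed. First, we construct strictly stable systems of operator norm at most $1+C/(d\log d)$ whose exact recovery time is exponential in $d$. Second, we show that every system with spectral radius at most one and operator norm at most $1+c/(d\log d)$ is exactly recovered in time $\tilde O(d^{3/2})$, with no dependence on a stability margin. The threshold is thus located up to a constant factor. It is caused by noncentrality: when the attacks also have zero conditional mean, the recovery time is polynomial for all systems with spectral radius at most one and operator norm at most two.

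## I. Introduction

In linear system identification, one observes a trajectory of $x_{t+1}=A^*x_t+w_t$ and seeks the unknown matrix $A^*\in\mathbb R^{d\times d}$. A basic question is how much stability this requires. Under independent zero-mean noise, least squares needs no stability margin and handles systems of spectral radius one [2].

When $w_t$ is an occasional attack, non-smooth estimators can return $A^*$ with no error at all. This was first shown for zero-mean attacks [3]–[5]. Kim and Lavaei [1] then treated noncentral attacks with the estimator $\arg\min_A\sum_t\|x_{t+1}-Ax_t\|_1$. They assume $\|A^*\|_2<1$, which they note is stronger than stability. For fixed attack parameters, their recovery time is $\tilde O(d/(1-\|A^*\|_2)^2)$. Subsequent guarantees for this estimator retain a contraction assumption [6], [7]. In related corruption models, stable matrices are admitted at the price of factors such as $\sum_j\|(A^*)^j\|_2$, which can be exponential in $d$ [8], [9]. These results leave open whether the operator norm is a real obstacle.

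In this paper, we show that it is, and we locate the point where it starts to matter. Let $t_\delta$ be the time after which the estimator stays exact with probability at least $1-\delta$. Under the disturbance assumptions of [1], and with constants that depend only on the attack parameters, we prove the following.

1. For large $d$ and $e^{-d/5}\le\delta\le1/2$, there are a strictly stable matrix with $\|A^*\|_2\le1+C/(d\log(d/\delta))$ and a bounded attack for which $t_\delta\ge e^{d/200}$. At norm $1+C/d$, an attacker can cause failure with probability $0.99$ at any prescribed horizon between $d^2$ and $e^{cd}$ (Theorem 2).
2. If the spectral radius is at most one and $\|A^*\|_2\le1+c/(d\log(d/\delta))$, then $t_\delta\le Cd^{3/2}\log^2(d/\delta)$ (Theorem 3(a)).
3. If the spectral radius is at most one and $\|A^*\|_2\le2$, then $t_\delta\le(d\log(d/\delta))^{Cd}$. This drops to $Cd^4\log^4(d/\delta)$ when the attacks have zero conditional mean (Theorem 3(b),(c)).

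In the lower bound, the attacker uses the mean of the attack as a feedback controller. It suppresses a large transient of the system for an exponentially long time and then releases it, so that a few late samples outweigh all earlier data. This differs from the exponential lower bound of Tsiamis and Pappas [10], which relies on rank-deficient noise. Here every direction is excited at a constant level.

Our proofs build on several earlier ideas. Lemma 4 adapts the argument of Borwein and Erdélyi [11] for polynomials with bounded coefficients on short arcs. The upper bounds use online leverage scores [12], whose robustness to adaptively chosen rows was established in [13]. They also use autoregressive filtering of marginally stable systems [14], [15] and the block small-ball method [2].

Sections II and III collect the preliminaries and set up the problem. Section IV gives conditions for and against exact recovery, followed by the lower and upper bounds. Section V works out two examples, and Section VI concludes.

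**Notation.** For a matrix $A$, we write $\|A\|_2$ for the operator norm, $\rho(A)$ for the spectral radius, and $\operatorname{adj}A$ for the adjugate. For $\Sigma\succ0$, let $\|y\|_\Sigma=(y^\top\Sigma y)^{1/2}$. The standard basis is $e_1,\dots,e_d$, the $i$th entry of $w$ is $w^i$, and $\operatorname{sgn}(0)=0$. The symbols $c,C$ denote positive constants that may change between lines and depend at most on the parameters $p,\tau$ of Section III. The notation $\tilde O(\cdot)$ also hides logarithmic factors.

## II. Preliminaries

We recall some standard material on sub-Gaussian vectors from [16].

*Definition 1 (Sub-Gaussian norm):* For a scalar variable, $\|w\|_{\psi_2}=\inf\{s>0:\mathbb E e^{w^2/s^2}\le2\}$. For a vector, $\|w\|_{\psi_2}=\sup_{\|y\|_2=1}\|y^\top w\|_{\psi_2}$.

One has $\|\mathbb Ew\|_2\le\|w\|_{\psi_2}$ and $\|w-\mathbb Ew\|_{\psi_2}\le C\|w\|_{\psi_2}$. The unit sphere of any norm on $\mathbb R^d$ has an $s$-net with at most $(1+2/s)^d$ points.

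**Lemma 1.** *Let $(\xi_j)$ be a finite martingale difference sequence in $\mathbb R^d$ with conditional $\psi_2$-norms at most $\sigma$. Let $B_j\in\mathbb R^{d\times d}$ be deterministic, with $\sum_j\|B_j^\top y\|_2^2\le R^2\|y\|_2^2$ for all $y$. Then $Z=\sum_jB_j\xi_j$ satisfies $\|Z\|_{\psi_2}\le C\sigma R$. For $u>0$, we have $\|Z\|_2\le C\sigma R\sqrt{d+u}$ with probability at least $1-e^{-u}$.*

*Proof:* Iterating the conditional moment generating function bound gives $\mathbb Ee^{y^\top Z}\le e^{C\sigma^2R^2\|y\|_2^2}$, which proves the first claim. The second follows by a union bound over a $1/2$-net. ∎

We also use three classical inequalities.

**Lemma 2.**

1. *(Ville) A nonnegative supermartingale starting at $1$ ever reaches $e^u$ with probability at most $e^{-u}$.*
2. *(Paley–Zygmund) $\mathbb P(Z^2\ge\mathbb EZ^2/2)\ge(\mathbb EZ^2)^2/(4\mathbb EZ^4)$.*
3. *(Lieb–Thirring [17]) For $X,Y\succeq0$ and a positive integer $m$, $\operatorname{tr}[(XY)^m]\le\operatorname{tr}(X^mY^m)$.*

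## III. Problem Formulation

Let $d\ge2$, and let the states evolve as
$$x_{t+1}=A^*x_t+w_t,\qquad t\ge0.$$
Write $\mathcal F_t$ for the $\sigma$-algebra generated by $x_0,w_0,\dots,w_{t-1}$. We replace the contraction assumption of [1] by a weaker one.

*Assumption 1 (Marginal stability):* $\rho(A^*)\le1$ and $\|A^*\|_2\le2$.

The disturbance assumptions are those of [1].

*Assumption 2 (Sub-Gaussian size):* $\|x_0\|_{\psi_2}\le\sigma$, and $\|w_t\|_{\psi_2}\le\sigma$ conditionally on $\mathcal F_t$.

*Assumption 3 (Attack probability):* $\mathbb P(w_t\ne0\mid\mathcal F_t)=p\in(0,1)$.

*Assumption 4 (Non-degeneracy):* $\operatorname{Cov}(w_t\mid\mathcal F_t,\,w_t\ne0)\succeq\lambda^2I$ for some $\lambda>0$.

*Assumption 5 (Attack scenario):* Either $p<0.5$, or the signs are balanced, meaning that $\mathbb P(w_t^i>0\mid\mathcal F_t)=\mathbb P(w_t^i<0\mid\mathcal F_t)$ for all $i,t$.

Set $\tau=\sigma/\lambda$, $q=1-p$, and $b_t=\mathbf 1\{w_t=0\}$. Let $\epsilon=(1-2p)/q$ if $p<0.5$, and $\epsilon=1$ otherwise. Both scenarios imply
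$$\big|\mathbb E[\operatorname{sgn}(w_t^i)\mid\mathcal F_t]\big|\le(1-\epsilon)q.\tag{1}$$
We call the attacks *central* if $\mathbb E[w_t\mid\mathcal F_t]=0$ for all $t\ge0$.

The solution set of the $l_1$-norm estimator at time $T$ is
$$S_T=\arg\min_{A\in\mathbb R^{d\times d}}\ \sum_{t=0}^{T-1}\|x_{t+1}-Ax_t\|_1 .$$

*Definition 2 (Recovery time):* Following [1, Definition 4], $t_\delta$ is the least $t$ such that, with probability at least $1-\delta$, we have $S_T=\{A^*\}$ for all $T\ge t$.

## IV. Main Results

The estimator separates across rows. If $y^\top$ is the $i$th row of $A^*-A$, that row contributes
$$\sum_{t<T}|w_t^i+y^\top x_t|\tag{2}$$
to the objective. We begin by studying when $y=0$ minimizes (2).

### A. Conditions for and against Exact Recovery

The lower bound uses the following necessary condition.

**Lemma 3.** *If $A^*\in S_T$, there are $g_0,\dots,g_{T-1}\in[-1,1]$ such that $\sum_{t<T}g_tx_t=0$ and $g_t=\operatorname{sgn}(w_t^1)$ whenever $w_t^1\neq0$.*

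*Proof:* This says that zero is a subgradient of (2) at $y=0$, for $i=1$. ∎

Our sufficient condition allows very large states, provided that no state is large relative to its predecessors. For a deterministic $\Sigma\succ0$, define
$$W_t=\Sigma+\sum_{s<t}x_sx_s^\top,\qquad V_t=\Sigma+\sum_{s<t}b_sx_sx_s^\top .$$

**Theorem 1.** *Suppose that Assumptions 3 and 5 hold. Fix integers $N\ge1$, $m\ge2$ and a number $D>0$, and put $\omega=\epsilon^2q^3/(2000m)$. Consider the conditions*
$$x_t^\top W_t^{-1}x_t\le\omega\quad\text{for all }t<2N,\tag{3}$$
$$\log\det(\Sigma^{-1}W_{2N})\le D,\tag{4}$$
$$\sum_{t<N}b_t|y^\top x_t|>\frac{18\sqrt{dm}}{\epsilon q}\|y\|_\Sigma\quad\text{for all }y\neq0.\tag{5}$$
*The probability that (3)–(5) hold and yet $S_T\neq\{A^*\}$ for some $T\in[N,2N]$ is at most $Cd(d+mD)e^{-m}$.*

*Proof:* Let $\theta$ be the minimum of $2N$ and the first $t$ at which one of the inequalities
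$$x_t^\top W_t^{-1}x_t\le\omega,\qquad\log\det(\Sigma^{-1}W_{t+1})\le D,\qquad W_t\preceq(2e/q)V_t$$
fails. This is a stopping time, since $W_{t+1}$ is $\mathcal F_t$-measurable. Put $\ell_t=x_t^\top V_t^{-1}x_t$ and $\bar\ell=2e\omega/q$. For $t<\theta$,
$$m\ell_t\le m\bar\ell\le(\epsilon q/18)^2.\tag{6}$$
Also put
$$\Delta_t=\log(1+x_t^\top W_t^{-1}x_t)=\log\det W_{t+1}-\log\det W_t,$$
so that $\sum_{t<\theta}\Delta_t\le D$.

*Step 1: The clean samples capture the Gram matrix.* Let $\Phi_t=\operatorname{tr}[(V_t^{-1}W_t)^m]$. Fix $t<\theta$, and write $v=V_t^{-1/2}x_t$ and $B=V_t^{-1/2}W_{t+1}V_t^{-1/2}$. Convexity of $X\mapsto\operatorname{tr}X^m$ on positive semidefinite matrices gives
$$\Phi_t=\operatorname{tr}[(B-vv^\top)^m]\ge\operatorname{tr}B^m-m\,v^\top B^{m-1}v .$$
If $b_t=0$, then $\Phi_{t+1}=\operatorname{tr}B^m$. If $b_t=1$, the Lieb–Thirring inequality gives
$$\Phi_{t+1}\le\operatorname{tr}[(I+vv^\top)^{-m}B^m]\le\operatorname{tr}B^m-\frac m2v^\top B^mv,$$
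because $1-(1+\ell_t)^{-m}\ge m\ell_t/2$ when $m\ell_t\le1$.

Every $\beta>0$ satisfies $\beta^{m-1}-\frac q2\beta^m\le(2/q)^m\beta^{-1}$. Moreover, $v^\top B^{-1}v=x_t^\top W_{t+1}^{-1}x_t\le\Delta_t$. Therefore
$$\mathbb E[\Phi_{t+1}\mid\mathcal F_t]\le\Phi_t+m(2/q)^m\Delta_t,$$
and $\mathbb E\Phi_\theta\le d+m(2/q)^mD$. By Markov's inequality, $W_\theta\preceq(2e/q)V_\theta$ except with probability $(d+mD)e^{-m}$. Outside this exception, (3) and (4) force $\theta=2N$.

*Step 2: A martingale bound.* Fix a row $i$. Let
$$\chi_t=\mathbb E[\operatorname{sgn}(w_t^i)\mid\mathcal F_t]/q,\qquad\zeta_t=\operatorname{sgn}(w_t^i)-b_t\chi_t.$$
By (1), we have $|\chi_t|\le1-\epsilon$, $|\zeta_t|\le1$, and $\mathbb E[\zeta_t\mid\mathcal F_t]=0$. Define
$$Y_{s,T}(v)=\sum_{s\le t<\min(T,\theta)}\zeta_t\,v^\top V_t^{-1}x_t .$$
We claim that, for $\mathcal F_s$-measurable $v$ and $R$ with $v^\top V_s^{-1}v\le1$ and $R\ge1$,
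$$\mathbb P\Big(\sup_T|Y_{s,T}(v)|>9R\sqrt m/q\ \Big|\ \mathcal F_s\Big)\le2e^{-mR}.\tag{7}$$

To prove this, set $a_t=\sqrt m\,v^\top V_t^{-1}x_t\mathbf 1\{t<\theta\}$ for $t\ge s$. By (6), $|a_t|\le q/4$. For $t<\theta$, the Sherman–Morrison formula gives
$$b_ta_t^2=m(1+\ell_t)\,v^\top(V_t^{-1}-V_{t+1}^{-1})v,$$
so $\sum_{t\ge s}b_ta_t^2\le2m$.

For either sign, the variable $X_t=\pm a_t\zeta_t-4b_ta_t^2/q$ has conditional mean $-4a_t^2$ and satisfies $|X_t|\le2|a_t|\le1$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the process $\exp(\sum_tX_t)$ is a supermartingale. Ville's inequality gives $\sqrt m\,|Y_{s,T}(v)|\le mR+8m/q$ for all $T$, except with probability $2e^{-mR}$. This proves (7).

We apply (7) in two ways. First, take $s=0$, $R=1$, and $v=\Sigma^{1/2}e_j$ for each $j$. Except with probability $2de^{-m}$, linearity gives
$$|Y_{0,T}(\Sigma y)|\le(9\sqrt{dm}/q)\|y\|_\Sigma\quad\text{for all }y,T.\tag{8}$$
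Second, for $s<\theta$ with $x_s\ne0$, start at time $s+1$ with $v=x_s/\sqrt{\ell_s}$ and $R=(\bar\ell/\ell_s)^{1/2}$. By (6),
$$\sup_T|Y_{s+1,T}(x_s)|\le\epsilon/2,\tag{9}$$
except with conditional probability
$$2e^{-mR}\le2e^{-m}\ell_s/\bar\ell\le2e^{-m}x_s^\top W_s^{-1}x_s/\omega\le4e^{-m}\Delta_s/\omega .$$
Hence (9) holds for all $s<\theta$, except with probability $4De^{-m}/\omega$.

*Step 3: Optimality of $A^*$.* Suppose that $\theta=2N$ and that (5), (8), (9) hold. Let $T\in[N,2N]$. Expanding the first factor in $x_t=V_tV_t^{-1}x_t$ yields
$$\sum_{t<T}\zeta_t\,y^\top x_t=Y_{0,T}(\Sigma y)+\sum_{s<T}b_s(y^\top x_s)Y_{s+1,T}(x_s).$$
We also have
$$|w_t^i+y^\top x_t|-|w_t^i|\ge\operatorname{sgn}(w_t^i)y^\top x_t+b_t|y^\top x_t|\ge\zeta_t\,y^\top x_t+\epsilon b_t|y^\top x_t|.$$
Thus (2) exceeds its value at zero by at least
$$\frac\epsilon2\sum_{t<T}b_t|y^\top x_t|-\frac{9\sqrt{dm}}q\|y\|_\Sigma,$$
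which is positive for $y\ne0$ by (5). A union bound over the rows completes the proof. ∎

### B. Exponential Recovery Time above the Threshold

Let $U$ be the shift matrix, with $Ue_i=e_{i+1}$ for $i<d$ and $Ue_d=0$. For $\gamma\in(0,1]$, define
$$A_\gamma=(1-\gamma)I+2\gamma U.$$
Then $\rho(A_\gamma)=1-\gamma$ and $\|A_\gamma\|_2\le1+\gamma$.

We first show that suitable late attacks prevent the free trajectory $e_1,A_\gamma e_1,A_\gamma^2e_1,\dots$ from satisfying Lemma 3, even approximately.

**Lemma 4.** *There is an absolute constant $K\ge1$ with the following property. Let $J,L$ be positive integers, let $d$ be sufficiently large in terms of $J$ alone, and put $\gamma=KJ/(dL)$. Let $k$ be an integer with*
$$d/10\le\gamma k\le d/5,\tag{10}$$
*and let $P(z)=\sum_{j=0}^kg_jz^{k-j}$ with $g_j\in[-1,1]$. Suppose that either*

*(i) $g_0=\dots=g_{L-1}=1$, or*

*(ii) $L=1$ and $|g_j|=1$ for some $j<J$.*

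*Then $\|P(A_\gamma)e_1\|_2\ge e^{d/100}$.*

*Proof:* Take $d\ge KJ$, so that $\gamma\le1$ and $a:=\gamma L/4=KJ/(4d)\le1$. The entire function
$$f(s)=\frac1Le^{-ks/L}P(e^{s/L})=\frac1L\sum_{j=0}^kg_je^{-js/L}$$
satisfies
$$|f(s)|\le\frac1{L(1-e^{-\operatorname{Re}s/L})}\le1+\frac1{\operatorname{Re}s}\qquad(\operatorname{Re}s>0).\tag{11}$$

Let $s_0=8+a$. In case (i),
$$f(s_0)\ge\frac{1-2e^{-s_0}}{L(1-e^{-s_0/L})}\ge\frac{1-2e^{-8}}9 .$$
In case (ii), $g_je^{-js_0}$ is a Fourier coefficient of $\phi\mapsto f(s_0+\mathrm i\phi)$ on $[-\pi,\pi]$. In both cases there is a point $s_1$ with $|s_1-s_0|\le4$ and $|f(s_1)|\ge e^{-9J}$.

Consider the circle $s=s_0-8e^{\mathrm i\phi}$. By (11), the mean of $\max(0,\log|f|)$ on this circle is at most
$$\frac1{2\pi}\int_{-\pi}^{\pi}\log\Big(1+\frac1{1-\cos\phi}\Big)d\phi=\log(2+\sqrt3)<2 .$$
The Poisson kernel at $s_1$ takes values in $[1/3,3]$. Let $f_*$ be the maximum of $|f|$ on the arc $|\phi|\le a/8$. If $f_*<1$, subharmonicity of $\log|f|$ gives
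$$-9J\le6+\frac a{24\pi}\log f_* .$$
In all cases, therefore, $f_*\ge e^{-1200J/a}=e^{-4800d/K}$. Choose $K$ so that $4800/K\le1/100$.

On the arc we have $\operatorname{Re}s\ge a$ and $|s|\le2a$. At the maximizing point, $z_0=e^{s/L}$ thus satisfies
$$|z_0-1|\le\gamma,\qquad|P(z_0)|\ge Le^{\gamma k/4-d/100}\ge Le^{3d/200}.\tag{12}$$

Now let $\pi_i=(2\gamma)^iP^{(i)}(1-\gamma)/i!$. Taylor expansion at $1-\gamma$ gives
$$P(A_\gamma)e_1=\sum_{i=0}^{d-1}\pi_ie_{i+1},\qquad|P(z_0)|\le\sum_{i\ge0}|\pi_i|.$$
Cauchy's estimate on the circle $|z-(1-\gamma)|=6\gamma$, together with (10), yields
$$|\pi_i|\le3^{-i}(k+1)e^{5\gamma k}\le3^{-i}Ld^2e^d.$$
Hence $\sum_{i\ge d}|\pi_i|\le L$ for large $d$. By (12), $\sqrt d\,\|P(A_\gamma)e_1\|_2\ge L(e^{3d/200}-1)$, which proves the claim for large $d$. ∎

We next construct an attack that makes the state follow a delayed copy of this free trajectory. Let $A^*=A_\gamma$ and $x_0=0$. Fix a release time $T_0\ge1$ and a bias level $\kappa\ge1$, and set
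$$\bar x_t=\begin{cases}0,&t<T_0,\\A_\gamma^{t-T_0}e_1,&t\ge T_0,\end{cases}\qquad\tilde x_t=x_t-\bar x_t,\qquad v_t=A_\gamma\tilde x_t .$$
Let $\mu_t=-\kappa v_t/\|v_t\|_2$, with $\mu_t=0$ if $v_t=0$. Attacks occur independently with probability $p$. At an attack time,
$$w_t^i=\mu_t^i+\alpha_t^i(1+|\mu_t^i|),\tag{13}$$
where the $\alpha_t^i$ are fresh independent uniform signs.

The sign of (13) is $\alpha_t^i$, and its magnitude lies in $[1,1+2\kappa]$. Its conditional covariance dominates $I$. Any unit projection of it is a constant of size at most $\kappa$ plus a Rademacher sum with coefficient norm at most $2\kappa$. Its $\psi_2$-norm is therefore at most $\kappa/\sqrt{\log2}+2\kappa\sqrt{8/3}\le5\kappa$. So Assumptions 2–5 hold with balanced signs, $\lambda=1$, and $\sigma=5\kappa$.

**Lemma 5.** *If $d\ge4\kappa^2$ and $\gamma d\le p\kappa^2/33$, then for every $T$,*
$$\mathbb P\Big(\max_{t\le T}\|\tilde x_t\|_2>8d/\kappa\Big)\le2(T+1)e^{-d/(4\kappa^2)} .$$

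*Proof:* The error obeys $\tilde x_{t+1}=v_t+w_t-\mathbf 1\{t=T_0-1\}e_1$. Let $\Psi(x)=\exp(\|x\|_2/(8\kappa))$. Condition on $\mathcal F_t$ and suppose that $\|\tilde x_t\|_2\le8d/\kappa$. Write (13) as $\mu_t+\nu$, where $\|\nu\|_2\le\sqrt d+\kappa\le2\sqrt d$. Put $R=\|v_t\|_2-\kappa$.

If $R<4d/\kappa$, then $\|v_t+w_t\|_2\le4d/\kappa+2\kappa+2\sqrt d\le6d/\kappa$.

Otherwise, let $\hat v=v_t/\|v_t\|_2$. At an attack time,
$$\|v_t+w_t\|_2=\|R\hat v+\nu\|_2\le R+\hat v^\top\nu+\frac{\|\nu\|_2^2}{2R}\le\|v_t\|_2-\frac\kappa2+\hat v^\top\nu .$$
Since $\mathbb E\exp(\hat v^\top\nu/(8\kappa))\le e^{1/32}$ and $\|v_t\|_2\le\|\tilde x_t\|_2+8\gamma d/\kappa$, we obtain
$$\mathbb E[\Psi(v_t+w_t)\mid\mathcal F_t]\le\Psi(\tilde x_t)\,e^{\gamma d/\kappa^2}(1-p+pe^{-1/32})\le\Psi(\tilde x_t).$$
The last step uses $1-e^{-1/32}\ge1/33$.

In both cases, the conditional expectation is at most $\Psi(\tilde x_t)+e^{3d/(4\kappa^2)}$. The single subtraction of $e_1$ multiplies $\Psi$ by less than two. Stop the process at $T$ or when $\|\tilde x_t\|_2$ first exceeds $8d/\kappa$. The stopped value of $\Psi$ has mean at most $2(T+1)e^{3d/(4\kappa^2)}$, and it exceeds $e^{d/\kappa^2}$ upon exit. Markov's inequality finishes the proof. ∎

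We can now state the lower bound.

**Theorem 2.** *Fix $p\in(0,1)$. There are $c,C>0$, depending only on $p$, such that the following hold for every $d\ge C$. In both parts $A^*=A_\gamma$, and the attack satisfies Assumptions 2–5 with balanced signs.*

*(a) For every $\delta\in[e^{-d/5},1/2]$, there are $0<\gamma\le C/(d\log(d/\delta))$ and an attack with $\tau=5$ such that $t_\delta\ge e^{d/200}$.*

*(b) There is $0<\gamma\le C/d$ such that, for every integer $T\in[d^2,e^{cd}]$, some attack with $\tau\le C$ gives $\mathbb P(A^*\in S_T)\le0.01$.*

*Proof:* We use the attack (13), with $\gamma$ as in Lemma 4. Consider a time $T=T_0+k+1$, where $k$ satisfies (10). Suppose that $A^*\in S_T$ and $\max_{t<T}\|\tilde x_t\|_2\le8d$. With $g_t$ from Lemma 3, the polynomial $P(z)=\sum_{j=0}^kg_{T-1-j}z^{k-j}$ satisfies
$$\|P(A_\gamma)e_1\|_2=\Big\|\sum_{t<T}g_t\bar x_t\Big\|_2=\Big\|\sum_{t<T}g_t\tilde x_t\Big\|_2\le8dT .\tag{14}$$
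For large $d$ and $T\le3e^{d/200}$, this contradicts Lemma 4 whenever the leading coefficients satisfy (i) or (ii).

(a) Take $J=\kappa=1$, $T_0=\lceil e^{d/200}\rceil$, and
$$L=\left\lfloor\frac{\log(d/\delta)}{\log(2/p)}\right\rfloor .$$
For large $d$, we have $33K/p\le L\le d$. Thus $\gamma=K/(dL)$ has the stated size, and Lemma 5 applies.

The interval of values of $k$ allowed by (10) has length $d^2L/(10K)$. For large $d$, it contains $4d$ disjoint blocks of $L$ consecutive integers. Call a block *hit* if $w^1_{T_0+j}>0$ for every $j$ in it. Blocks are hit independently, each with probability $(p/2)^L\ge\delta/d$. Some block is therefore hit with probability at least $1-e^{-4\delta}\ge1.7\delta$.

If $k$ is the last element of a hit block, then (i) holds and $T\le2T_0$. By Lemma 5, the bound on $\tilde x_t$ fails by time $2T_0$ with probability at most $2(2T_0+1)e^{-d/4}\le\delta/2$. So, with probability at least $1.2\delta$, there is a time $T>T_0$ at which $A^*\notin S_T$. Hence $t_\delta>T_0$.

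(b) Take $L=1$, $J=\lceil6/p\rceil$, $\kappa^2=33KJ/p$, and $c=1/(8\kappa^2)\le1/200$. Given $T$, set $k=\lfloor d/(5\gamma)\rfloor$ and $T_0=T-k-1\ge1$. Condition (ii) holds if one of the last $J$ transitions is attacked. By (14) and Lemma 5,
$$\mathbb P(A^*\in S_T)\le(1-p)^J+2(T+1)e^{-d/(4\kappa^2)}\le0.01$$
for large $d$. ∎

*Remark 1 (Scope of the lower bound):* When $p<0.5$, the attack belongs to both scenarios of [1] at once. Theorem 2 concerns exact recovery by the $l_1$-norm estimator. It makes no claim about other estimators or about the size of the nonzero error. The constants, including the smallest admissible dimension, are large and have not been optimized.

### C. Polynomial Recovery Time below the Threshold

To verify (3), we express each state as a combination of earlier states with small coefficients, plus a moderate residual. In this subsection we abbreviate $A=A^*$. Fix $0<\eta\le1/(4d)$, put $r=1+\eta$, and define
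$$h(z)=\frac{\det(I-zA)}{\det(I-r^{-4}zA)}=\sum_{j\ge0}h_jz^j,\qquad G(z)=\frac{\operatorname{adj}(I-zA)}{\det(I-r^{-4}zA)}=\sum_{j\ge0}G_jz^j .$$
Under Assumption 1, both functions are analytic for $|z|<r^4$. Also $h_0=1$, and $G(z)=h(z)\sum_jz^jA^j$ near zero. Let $\Gamma_k=\sum_{j<k}A^j(A^j)^\top$, so that $\Gamma_k\succeq\Gamma_1=I$.

**Lemma 6.** *Under Assumption 1, the following hold for all $y\in\mathbb R^d$ and $k\ge1$.*

*(i) $\sum_{j\ge1}h_j^2\le8d\eta$.*

*(ii) $\|G_j\|_2\le(10/\eta)^dr^{-j}$ for all $j$.*

*(iii) $\sum_{j<k}\|G_j^\top y\|_2^2\le3\|y\|_{\Gamma_k}^2$.*

*(iv) If $\|A\|_2\le1+\eta$, then $\sum_{j\ge0}r^{2j}\|G_j^\top y\|_2^2\le6\|y\|_2^2/\eta$.*

*Proof:* We use the elementary Möbius case of von Neumann's inequality. For a complex matrix $X$ with $\|X\|_2\le r^2$ and any vector $v$,
$$r^4\|(I-r^{-4}X)v\|_2^2-\|(I-X)v\|_2^2=(1-r^{-4})(r^4\|v\|_2^2-\|Xv\|_2^2)\ge0.$$
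Therefore
$$\|(I-X)(I-r^{-4}X)^{-1}\|_2\le r^2.\tag{15}$$

Applying the scalar case to each eigenvalue of $zA$ gives $|h(z)|^2\le r^{4d}\le1+8d\eta\le3$ on the unit circle. Parseval's identity proves (i). It also proves (iii), because $y^\top G(z)$ and $h(z)\sum_{j<k}z^jy^\top A^j$ share their first $k$ coefficients.

Recall that $\|\operatorname{adj}F\|_2\le\|F\|_2^{d-1}$. On $|z|=r$, this gives
$$\|G(z)\|_2\le5^{d-1}(1-r^{-3})^{-d}\le(10/\eta)^d,$$
and Cauchy's estimate proves (ii).

For (iv), let $|z|=r$ and $F=(I-zA)(I-r^{-4}zA)^{-1}$. Then
$$G(z)=(I-r^{-4}zA)^{-1}\operatorname{adj}F,$$
and (15) gives $\|\operatorname{adj}F\|_2^2\le r^{4d}\le3$. Since $\|r^{-4}zA\|_2\le r^{-2}$, Parseval's identity on $|z|=r$ bounds the sum in (iv) by $3\sum_jr^{-4j}\|y\|_2^2\le6\|y\|_2^2/\eta$. ∎

With the convention $w_{-1}=x_0$, define the residual
$$\xi_t=\sum_{j=0}^th_jx_{t-j}=\sum_{j=0}^tG_jw_{t-1-j}.$$
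Applying Cauchy–Schwarz to $y^\top x_t=y^\top\xi_t-\sum_{j=1}^th_j\,y^\top x_{t-j}$ gives $(y^\top x_t)^2\le(\|\xi_t\|_{\Sigma^{-1}}^2+8d\eta)\,y^\top W_ty$ for all $y$. Equivalently,
$$x_t^\top W_t^{-1}x_t\le\|\xi_t\|_{\Sigma^{-1}}^2+8d\eta .\tag{16}$$

The next lemma supplies the excitation needed in (5).

**Lemma 7.** *Suppose that Assumptions 2–4 hold, and that either $k=1$ or the attacks are central. Let $H,m\ge1$ and $N/k\ge C(dH+m)$. Outside an event of probability $e^{-m}$, the bound $\max_{t<N}\|x_t\|_2\le\sigma e^H$ implies*
$$\sum_{t<N}b_t|y^\top x_t|\ge c\sigma(N/k)\|y\|_{\Gamma_k}\quad\text{for all }y .$$

*Proof:* Fix $y$ with $\|y\|_{\Gamma_k}=1$. In either case $y^\top x_{s+k}=\mu+Z$, where $\mu$ is $\mathcal F_s$-measurable and
$$Z=\sum_{t=s}^{s+k-1}y^\top A^{s+k-1-t}\big(w_t-\mathbb E[w_t\mid\mathcal F_t]\big).$$
Assumptions 3 and 4 give $\operatorname{Cov}(w_t\mid\mathcal F_t)\succeq p\lambda^2I$. Conditionally on $\mathcal F_s$, the variable $Z$ is thus centered with $\mathbb EZ^2\ge p\lambda^2$. Lemma 1 gives $\mathbb EZ^4\le C\sigma^4$. Hence $\mathbb E(\mu+Z)^4\le C(\mathbb E(\mu+Z)^2)^2$, whatever the value of $\mu$. By Paley–Zygmund and Assumption 3,
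$$\mathbb P\big(b_{s+k}=1,\ |y^\top x_{s+k}|\ge c_1\sigma\ \big|\ \mathcal F_s\big)\ge c_1$$
for some $c_1=c_1(p,\tau)>0$.

Apply this at $s=0,k+1,2(k+1),\dots$. By the Azuma–Hoeffding inequality, at least $cN/k$ of these events occur before time $N$, except with probability $e^{-cN/k}$. Take a union bound over a $(c_1e^{-H}/2)$-net of the unit sphere of $\|\cdot\|_{\Gamma_k}$, which has at most $e^{CdH}$ points. Since $\Gamma_k\succeq I$, passing to the nearest net point changes each $y^\top x_t$ by at most $c_1\sigma/2$. The claim follows. ∎

We now combine these lemmas with Theorem 1.

**Theorem 3.** *Suppose that Assumptions 1–5 hold. Let $\delta\in(0,1/2]$ and $\Lambda=\log(d/\delta)$. There are $c,C>0$, depending only on $p$ and $\tau$, such that:*

*(a) If $\|A^*\|_2\le1+c/(d\Lambda)$, then $t_\delta\le Cd^{3/2}\Lambda^2$.*

*(b) In all cases, $t_\delta\le(d\Lambda)^{Cd}$.*

*(c) If the attacks are central, then $t_\delta\le Cd^4\Lambda^4$.*

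*Proof:* For $n\ge1$, consider the epoch $[N,2N]$ with
$$N=2^n,\qquad m=\lceil C_0\log(dn/\delta)\rceil,\qquad u=m+n+2,\qquad\eta=\frac{c_0}{dm}.$$
Here $C_0\ge2$ is large, and $c_0$ is small enough that $8d\eta\le\omega/2$. Both constants are fixed below.

*State bounds.* By Lemma 1, except with probability $e^{-m}$,
$$\|w_t\|_2\le C\sigma\sqrt{d+u}\qquad(-1\le t<2N).\tag{17}$$
In Schur form, $A$ is a diagonal matrix of norm at most $1$ plus a strictly triangular matrix of norm at most $3$. Products containing $d$ strictly triangular factors vanish, so
$$\|A^j\|_2\le\sum_{i<d}\binom ji3^i\le(1+3j)^d.$$
Consequently, (17) implies $\max_{t<2N}\|x_t\|_2\le\sigma e^H$ with $H=Cdu$. If $\|A\|_2\le1+\eta$, the choice $H=Cu+2\eta N$ is also valid.

*Reduction to a residual bound.* Let $k$ be admissible in Lemma 7. Suppose that, for some deterministic $M\ge1$ and except with probability $e^{-m}$,
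$$\max_{t<2N}\|\xi_t\|_{\Gamma_k^{-1}}\le\sigma M.\tag{18}$$
Choose $\Sigma=2\sigma^2M^2\Gamma_k/\omega$. Then (16) gives (3). Since $\Sigma\succeq\sigma^2I$, the first state bound gives (4) with $D=Cd^2u$. Lemma 7 gives (5) provided that
$$N/k\ge C_1(m\sqrt d\,M+dH),\tag{19}$$
where $C_1$ does not depend on $c_0$ or $C_0$.

By Theorem 1, recovery then holds throughout the epoch, except with probability $Cd^3mu\,e^{-m}$. Fix $C_0$ so that this is at most $\delta/(2n^2)$, and also require $c_0\le1/(4C_1)$. The failure probabilities sum to less than $\delta$. It remains to check (18) and (19) in every epoch beyond the claimed time. We will use $\log d\le m\le u\le C(n+\Lambda)$.

*Part (b).* Take $k=1$. By Lemma 6(ii) and (17), the bound (18) holds with $M=C(10/\eta)^{d+1}\sqrt{d+u}$. Then (19) holds if $2^n\ge(Cdu)^{d+3}$. This is true for all
$$n\ge n_1:=\lceil Cd\log(d\Lambda)\rceil,$$
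which proves (b).

*Part (a).* The epochs with $n\ge n_1$ have just been handled. For $n<n_1$ we have $m\le C\Lambda$. The hypothesis, with $c$ small enough, therefore gives $\|A\|_2\le1+\eta$.

Take $k=1$, and split each $w_t$ into its conditional mean and a martingale difference. For $x_0$, use the unconditional mean. By Lemma 6(iv) and Cauchy–Schwarz, the means contribute at most
$$\sigma\sup_{\|y\|_2=1}\sum_j\|G_j^\top y\|_2\le C\sigma/\eta$$
to $\|\xi_t\|_2$. By Lemmas 1 and 6(iv), the martingale part contributes at most $C\sigma\sqrt{(d+u)/\eta}$ for all $t<2N$, except with probability $e^{-m}$. Hence (18) holds with $M=Cdu$.

Now use $H=Cu+2\eta N$ in (19). The term $2C_1d\eta N$ is at most $N/2$, so $N\ge Cd^{3/2}u^2$ suffices. This holds for all $N\ge Cd^{3/2}\Lambda^2$, which proves (a).

*Part (c).* Take
$$k=\lceil(2d+1)\eta^{-1}\log(10/\eta)\rceil\le Cd^2m^2.$$
Lemma 6(ii) gives $\sum_{j\ge k}\|G_j\|_2^2\le1$. Together with Lemma 6(iii), this yields $\sum_j\|G_j^\top y\|_2^2\le4\|y\|_{\Gamma_k}^2$.

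Only $x_0$ can have a nonzero mean, and that mean contributes at most $2\sigma$ to (18). Lemma 1, applied to the matrices $\Gamma_k^{-1/2}G_j$, then gives (18) with $M=C\sqrt{d+u}$. With $H=Cdu$, condition (19) follows from $N\ge Cd^4u^4$. This holds for all $N\ge Cd^4\Lambda^4$. ∎

*Remark 2 (Sharpness):* Fix $p\in(0,1)$ and $\tau\ge5$, let $d$ be large, and let $e^{-d/5}\le\delta\le1/2$. Consider the worst recovery time over strictly stable systems with $\|A^*\|_2\le1+\gamma$. By Theorems 2(a) and 3(a), it changes from polynomial to exponential in $d$ at
$$\gamma=\Theta\!\left(\frac1{d\log(d/\delta)}\right).$$
Above this threshold and for $\gamma\le1$, its logarithm lies between $d/200$ and $Cd\log d$. We do not claim that the exponents $3/2$ and $4$ are optimal. The bound in [1] remains smaller than ours when $1-\|A^*\|_2$ is well above $d^{-1/4}$.

## V. Illustrative Examples

The following two examples are direct consequences of the theorems and involve no simulation. Both are stated under Assumptions 2–5, with $p$, $\tau\geq 5$, and $\delta\le1/2$ fixed.

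*Example 1:* Every orthogonal or doubly stochastic matrix has operator norm one. These classes include lossless oscillators and average consensus networks, which the contraction assumption excludes. Theorem 3(a) gives the recovery time $\tilde O(d^{3/2})$ for all of them, regardless of the spectral gap.

*Example 2:* For every $\gamma\in(0,1]$,
$$\sum_{j\ge0}\|A_\gamma^j\|_2\ge\|(I-A_\gamma)^{-1}\|_2=\gamma^{-1}\|(I-2U)^{-1}\|_2\ge2^{d-1}/\gamma .$$
A bound that is polynomial in this gain is thus exponential in $d$ across the whole family. Nevertheless, for $\gamma=c/(d\log d)$, the recovery time is $\tilde O(d^{3/2})$ against every admissible attack. For large $d$ and a value of $\gamma$ that is larger by only a constant factor, the attack (13) raises it to at least $e^{d/200}$. On that same matrix, setting $\mu_t=0$ in (13) leaves all attack times and signs unchanged, yet brings the recovery time down to $\tilde O(d^4)$ by Theorem 3(c).

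## VI. Conclusion

We have determined how far the contraction assumption of [1] can be relaxed while keeping the recovery time of the $l_1$-norm estimator polynomial. For fixed attack parameters and spectral radius at most one, the stability margin can be removed, and the operator norm may exceed one by $c/(d\log(d/\delta))$. For large $d$ and $\delta\ge e^{-d/5}$, this excess is optimal up to a constant factor, even among strictly stable systems. Under central attacks the recovery time stays polynomial up to operator norm two, so the threshold is a specific cost of noncentral disturbances.
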